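# Prediction Games with Arbitrary Feedback and Path-Dependent Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piccolboni and Schindelhauer proved that in a finite prediction game with partial feedback the regret against the best constant action is either $O(T^{3/4}\sqrt{\ln T})$ or linear. The exponent was later lowered to $2/3$, first for this regret and then for polyhedral objectives.

We show that the gap requires no structure in the objective beyond Lipschitz continuity. The regret may be any Lipschitz functional of the whole trajectory of outcome and action counts, convex or not. Either its positive part can be kept at $O(T^{2/3})$ in expectation, or an adversary makes it linear with constant probability. In both cases the minimax regret is $\rho T+O(T^{2/3}\ln T)$ for some number $\rho$. The constants in the $O$-terms depend only on the feedback. We also determine the best exponent for every feedback function: it is $1/2$ if all actions observe the same linear statistics, and $2/3$ otherwise.

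## 1 Introduction

A sender must choose a transmission rate on a link of unknown, varying capacity, and learns only whether packets were lost. Undelivered data wait in a buffer. The sender may care about the largest backlog that ever builds up, compared with the largest backlog under the best fixed rate. This quantity depends on the order of the rounds, and it is not a convex function of the play.

Similarly, an inspector who tests items destructively may have to satisfy one of two alternative contracts. The acceptable results then form a union of two sets, and averaging two good policies can give a bad one.

Both settings, with additive losses, motivated the work of Piccolboni and Schindelhauer [PS00]. Their main theorem says that either the expected regret against the best constant action can be made $O(T^{3/4}\sqrt{\ln T})$, or an adversary forces linear regret with probability $1/2$. We ask whether such a gap survives when the objective is arbitrary.

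For the classical regret, the upper bound was improved to $O(T^{2/3})$ in [CLS06], and the minimax regret is now known to have order $0$, $T^{1/2}$, $T^{2/3}$ or $T$ [BFP+14, LS19]. These results rest on the geometry of a loss matrix.

More general objectives have been studied through Blackwell approachability, where the average payoff must come close to a target set. Under partial feedback, the approachable convex sets were characterized in [Per11]. For polytopes, the rate $T^{-1/5}$ of [MPS14] was improved by Kwon and Perchet [KP17] to the optimal $T^{-1/3}$, and to $T^{-1/2}$ when the feedback does not depend on the action. Theirs is the closest quantitative result. For non-convex targets, Perchet and Quincampoix characterized approachability [PQ13], with rates for a special class of games. In [PQ18] they extended Vieille's fixed-horizon alternative [Vie92] to targets satisfying a compatibility condition.

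Our main result, Theorem 3, gives the optimal rate for all Lipschitz objectives, including non-convex and path-dependent ones. It also bounds the second-order term when the regret is linear. As a corollary, the rates of [KP17] hold for every approachable closed set. For the classical regret, we also raise the probability $1/2$ of [PS00] to any constant below one.

The proof compresses a strategy for a very long game into a strategy for a short one. The long strategy runs in a fictitious game driven by forecasts, and we show that the real play stays close to a legal play of the fictitious game.

Several ingredients are borrowed. Following a fictitious play is the "control with a guide" of [KS88]. Responding to forecasts and summing the sets of payoffs compatible with them come from [Per11, PQ13, MPS14]. We use importance weighting as in [PS00], and pass to a known adversary by minimax duality as in [LS19]. Dualizing a causality constraint by conditional expectations goes back to [RW76].

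Section 2 defines the game. Section 3 shows how closely a guide can be followed. Section 4 treats the classical regret and proves lower bounds. Section 5 builds a guide for any objective and proves the main theorem, and Section 6 lists what remains open.

## 2 The Model

There are $R\ge2$ outcomes, $K\ge2$ actions and finitely many feedback symbols. The horizon $T\ge 2$ is known. Round $t$ proceeds as follows.

1. The adversary chooses $y_t\in[R]$ and, simultaneously, the player chooses $g_t\in[K]$.
2. The player receives a symbol $f_t$ drawn from a known distribution $F(\cdot\mid y_t,g_t)$.

The player sees only its own actions and feedback. The adversary sees all past outcomes, actions and feedback. Both may randomize privately. Deterministic $F$ gives the model of [PS00].

We identify outcomes and actions with unit vectors in the simplices $\Delta_R$ and $\Delta_K$. We write $q\otimes x=qx^\top$, put $d=RK$, and use $|\cdot|$ for the Euclidean norm of vectors and matrices. The letter $c$ denotes constants that depend only on $F$, including its dimensions.

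A *trajectory* is a function $z:[0,1]\to\mathbb R^{R\times K}$ with $z(0)=0$ whose difference quotients are probability distributions on $[R]\times[K]$. Trajectories are 1-Lipschitz. The trajectory of a sequence of distributions $\mu_1,\dots,\mu_n$ has slope $\mu_i$ on $[(i-1)/n,i/n]$.

A *criterion* is a real function $\Phi$ on trajectories such that
$$|\Phi(z)-\Phi(z')|\le\|z-z'\|:=\max_s|z(s)-z'(s)| .$$
Other Lipschitz constants are handled by scaling. If $z$ is the trajectory of $y_1\otimes g_1,\dots,y_T\otimes g_T$, we define
$$\mathrm{Reg}_T=T\,\Phi(z),\qquad V_T(\Phi)=\min_{\text{player}}\ \max_{\text{adversary}}\mathbf E\,\Phi(z).$$
The game is finite and has perfect recall. Hence min and max can be exchanged, and mixed strategies can be replaced by behavior strategies.

The *classical regret* for a loss $\ell$ with values in $[0,1]$ corresponds to the $\sqrt d$-Lipschitz functional
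$$\max_j\sum_{y,g}z_{yg}(1)\,\big(\ell(y,g)-\ell(y,j)\big).$$
The peak backlog has the form $\max_{s\le s'}\langle L,z(s')-z(s)\rangle$ for a matrix $L$. Differences and minima preserve Lipschitz continuity, so both introductory examples are covered.

Let $W_g\subseteq\mathbb R^R$ be the span of the vectors $F(f\mid\cdot,g)$, and let $W=\sum_gW_g$. Each $W_g$ contains the all-ones vector $\mathbf 1$. The feedback is *uniform* if $W_g=W$ for all $g$. Set
$$\alpha=\begin{cases}1/2&\text{for uniform feedback,}\\ 2/3&\text{otherwise.}\end{cases}$$
Finally,
$$Q(q)=\{q'\in\Delta_R:\ q'-q\perp W\}$$
is the set of outcome distributions that give the same feedback law as $q$ under every action.

## 3 The Basic Algorithm

A *guide* is a randomized procedure that receives a forecast $q_t\in\Delta_R$ in round $t$ and returns $m$ distributions $x_{t,1},\dots,x_{t,m}\in\Delta_K$. It sees only the forecasts and its own random draws, and both are hidden from the adversary. All draws have finite range, so our probability spaces are finite.

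In this section the adversary's strategy is fixed and known. The minimax theorem will remove this assumption later.

> **Basic Algorithm** (input: a guide, an adversary, an exploration rate $\gamma$)
>
> For $t=1,\dots,T$:
> 1. Let $q_t$ be the conditional expectation of $y_t$ given the player's past (arbitrary if that past has probability zero).
> 2. Send $q_t$ to the guide and put $x_t=\frac1m\sum_jx_{t,j}$.
> 3. Draw $g_t$ from $\pi_t=(1-\gamma)x_t+\gamma\mathbf 1/K$ and observe $f_t$.

For uniform feedback we always take $\gamma=0$ and put $\beta=1$. Otherwise $\beta=\gamma>0$.

Let $\mathcal F_t$ be the whole history through round $t$, including the guide's draws. Let $\mathcal G_t$ be the player's part of it, which omits the outcomes. Adding the guide's draws of round $t$ to $\mathcal F_{t-1}$ and $\mathcal G_{t-1}$ gives $\mathcal F_{t-1}^+$ and $\mathcal G_{t-1}^+$. These draws carry no further information about $y_t$, so $\mathbf E[y_t\mid\mathcal G_{t-1}^+]=q_t$.

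A *completion* is a choice of points $q_{t,j}\in Q(q_t)$. Its *deviation* from the real play is
$$D=\max_{t\le T}\Big|\sum_{s\le t}(y_s\otimes g_s-\tilde\mu_s)\Big|,\qquad\text{where }\ \tilde\mu_s=\frac1m\sum_jq_{s,j}\otimes x_{s,j}.$$
A completion is *causal* if each $q_{t,j}$ is determined by $\mathcal F_{t-1}$ and $x_{t,j}$. We write $D^*$ for the smallest deviation of any completion, chosen after the play is over.

To bound deviations we first replace linear tests by observable ones. The following is a form of the Lipschitz stability of linear programs [MS87].

**Lemma 1** *There is a constant $\kappa=\kappa(F)$ such that for every $q\in\Delta_R$ there is a $\kappa$-Lipschitz map $v_q:\mathbb R^R\to W$ with $v_q(0)=0$ and*
$$v_q(w)\ge w\ \text{ coordinatewise},\qquad\langle v_q(w),q\rangle=\max_{q'\in Q(q)}\langle w,q'\rangle .$$

**Proof:** Since $\mathbf 1\in W$, linear programming duality identifies the maximum with
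$$\min\{\langle v,q\rangle:\ v\in W,\ v\ge w\}.$$
Call $q$ generic if it is positive and is not orthogonal to any one-dimensional space of the form $\{v\in W:v_i=0\text{ for }i\in J\}$. Generic points are dense in $\Delta_R$.

For generic $q$, the set of minimizers is bounded and contains no edge. It is therefore a single vertex $v_q(w)$, and $v_q(0)=0$. Every vertex has the form $A_Jw$, where the restriction $W\to\mathbb R^J$ is bijective and $A_Jw$ is the element of $W$ that agrees with $w$ on $J$.

The optimal value is piecewise linear in $w$. So the set of $w$ for which $A_Jw$ is feasible and optimal is a finite union of closed polyhedra. Every segment thus splits into finitely many closed pieces, on each of which $v_q$ equals some $A_J$. Hence $v_q$ is Lipschitz with constant $\kappa=\max_J\|A_J\|$.

For arbitrary $q$, take generic points converging to $q$. By Arzelà–Ascoli, a subsequence of their maps converges pointwise. Feasibility, optimality and the Lipschitz bound pass to the limit. ∎

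For $u\in\mathbb R^{R\times K}$ define
$$b_t(u)=\Big\langle\frac1m\sum_jv_{q_t}(ux_{t,j}),\ y_t-q_t\Big\rangle,\qquad S_I=\sum_{t\in I}b_t .$$
Each $b_t$ is $2\kappa$-Lipschitz and vanishes at $0$. If each $q_{t,j}$ maximizes $\langle ux_{t,j},\cdot\rangle$ over $Q(q_t)$, then Lemma 1 gives
$$\langle u,\ y_t\otimes x_t-\tilde\mu_t\rangle\le b_t(u).\tag{1}$$

**Lemma 2** *Let $p\ge4d$ and $n\ge p/\beta$, and let $I$ be an interval of at most $n$ rounds. There is a random variable $N_I\ge0$ with $(\mathbf EN_I^p)^{1/p}\le c\sqrt{pn/\beta}$ such that*
$$|S_I(u)-S_I(u')|\le N_I\,|u-u'|^{1-d/p}\qquad\text{whenever }|u|,|u'|\le1 .$$

**Proof:** First let $w_t\in W$ be $\mathcal G_{t-1}^+$-measurable with $|w_t|\le\kappa$. Fix linear forms $a_{g,f}$ on $W$ such that $w=\sum_{g,f}a_{g,f}(w)F(f\mid\cdot,g)$, and put
$$\hat w_t=a_{g_t,f_t}(w_t)/\pi_t(g_t).$$
For uniform feedback, choose instead forms with $w=\sum_fa_{g,f}(w)F(f\mid\cdot,g)$ for each $g$, and put $\hat w_t=a_{g_t,f_t}(w_t)$.

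In both cases $|\hat w_t|\le c/\beta$. Given $\mathcal F_{t-1}^+$ and $y_t$, the variable $\hat w_t$ has mean $\langle w_t,y_t\rangle$ and second moment at most $c/\beta$. Now write
$$\langle w_t,y_t-q_t\rangle=\big(\langle w_t,y_t\rangle-\hat w_t\big)+\big(\hat w_t-\langle w_t,q_t\rangle\big).$$
The first term is a martingale difference for $(\mathcal F_t)$, and the second is one for $(\mathcal G_t)$.

By Freedman's inequality [Fre75], a sum of martingale differences bounded by $b$, with total conditional variance at most $s^2$, exceeds $r$ in absolute value with probability at most $2\exp(-r^2/(2s^2+2br))$. Its $L^p$ norm is therefore $O(s\sqrt p+bp)$. Since $p/\beta\le n$, we obtain
$$\Big\|\sum_{t\in I}\langle w_t,y_t-q_t\rangle\Big\|_{L^p}\le c\sqrt{pn/\beta}.\tag{2}$$

Only finitely many maps $u\mapsto\frac1m\sum_jv_{q_t}(ux_{t,j})$ can occur, and at almost every $u$ all of them are differentiable. Each partial derivative is a sequence $w_t$ of the kind just considered. Let $G^p$ be the average of $|\nabla S_I|^p$ over the ball $|u|\le3$. Then (2) and Fubini's theorem give $\|G\|_{L^p}\le c\sqrt{pn/\beta}$.

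We finish with the standard proof of Morrey's inequality. Let $\delta=|u-u'|>0$, and let $O$ be the closed ball of radius $\delta$ about $u$. Fix $a\in O$ and $\theta\in(0,1]$. The points $a+\theta(a'-a)$ with $a'\in O$ fill a ball of radius $\theta\delta$ inside $O$. By Hölder's inequality, the average of $|\nabla S_I|$ over that ball is at most $(3/(\theta\delta))^{d/p}G$. Integrating along segments, $S_I(a)$ differs from the average of $S_I$ over $O$ by at most
$$2\delta\int_0^1\Big(\frac3{\theta\delta}\Big)^{d/p}G\,d\theta\le8G\,\delta^{1-d/p}.$$
Apply this to $a=u$ and $a=u'$, and take $N_I=16G$. ∎

**Theorem 1** *For every guide and every adversary, the Basic Algorithm with a suitable $\gamma$ achieves each of the following.*

*(i) $\mathbf ED^*\le cT^\alpha$.*

*(ii) Some causal completion has $\mathbf ED\le cT^\alpha(\ln T)^{3(1-\alpha)}$.*

*The constants do not depend on the guide, on $m$, or on the adversary.*

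**Proof:** For (i) take $p=4d$, and for (ii) take $p=4d\log_2T$. For non-uniform feedback take $\gamma=T^{-1/3}$ and $\gamma=\min\{1,T^{-1/3}\ln T\}$, respectively. Put $B=\lceil p/\beta\rceil$. Since $D\le2T$, we may assume that $T$ is large, so that $B\le T$ and $\gamma<1$.

Let $D'$ be defined like $D$, with $x_s$ in place of $g_s$. The terms $y_s\otimes(g_s-\pi_s)$ are martingale differences. By Doob's inequality, $D-D'$ is bounded, simultaneously for all completions, by a variable of mean at most $2\gamma T+2\sqrt T$. Moreover,
$$D'=\max_\xi\sum_t\langle U_t,\ y_t\otimes x_t-\tilde\mu_t\rangle,\qquad U_t=\sum_{s\ge t}\xi_s,\tag{3}$$
where $\xi$ ranges over sequences of matrices with $\sum_s|\xi_s|\le1$.

*Dyadic decomposition.* Let $\mathcal I_k$ be the partition of $[T]$ into consecutive intervals of length $n_k=2^kB$, the last possibly shorter. Use $k=0,1,\dots$ up to the first level that has a single interval. Then $n_k\le2T$, and $\mathcal I_k$ has at most $3T/n_k$ members.

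Let $u_1,\dots,u_T$ lie in the unit ball. Put $u_I=u_{\min I}$ and $\delta_I=|u_I-u_{I'}|$, where $I'$ is the interval of the next level that contains $I$. At the top level put $\delta_I=|u_1|$. Telescoping over the levels and applying Lemma 2 gives
$$\sum_tb_t(u_t)\le2\kappa\sum_{I\in\mathcal I_0}\sum_{t\in I}|u_t-u_I|+\sum_k\sum_{I\in\mathcal I_k}N_I\,\delta_I^{1-d/p}.\tag{4}$$

*Part (i).* Fix a play. The sum in (3) is affine in $\xi$ and in the completion, and both range over compact convex sets. The minimax theorem and (1) give
$$\min D'\le\max_\xi\sum_tb_t(U_t).$$
Apply (4) to $u_t=U_t$. This sequence has total variation at most one. So the first term of (4) is at most $2\kappa B$, and $\sum_{I\in\mathcal I_k}\delta_I\le1$ at every level.

Since $1-d/p=3/4$, Hölder's inequality bounds the contribution of level $k$ by $(\sum_{I\in\mathcal I_k}N_I^4)^{1/4}$, whatever $\xi$ is. The mean of this quantity is at most
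$$c\,(T/n_k)^{1/4}\sqrt{n_k/\beta}=c\,(n_k/T)^{1/4}\sqrt{T/\beta}.$$
These bounds form a geometric series. Therefore
$$\mathbf ED^*\le c\big(\gamma T+1/\beta+\sqrt{T/\beta}\big)\le cT^\alpha .$$

*Part (ii).* The causal completions form a compact convex set, and so do the random sequences $\xi$. By the minimax theorem it suffices to fix a random $\xi$ and to find a causal completion that makes the expectation of the sum in (3) small. Put
$$A_t=\sum_{s\le t}\mathbf E[\xi_s\mid\mathcal F_s],\qquad M_t=\mathbf E[A_T\mid\mathcal F_t],\qquad u_t=\mathbf E[U_t\mid\mathcal F_{t-1}].$$
Then $|u_t|\le1$, and
$$u_t=M_{t-1}-A_{t-1},\qquad \mathbf E[U_t\mid\mathcal F_t]=u_t+M_t-M_{t-1}.$$
With $a_s=\mathbf E[\,|\xi_s|\mid\mathcal F_s]$ we have
$$\mathbf E\Big(\sum_sa_s\Big)^2\le2\,\mathbf E\sum_sa_s\sum_{r\ge s}a_r=2\,\mathbf E\sum_sa_s\sum_{r\ge s}|\xi_r|\le2 .$$
Hence $\sum_t\mathbf E|M_t-M_{t-1}|^2\le\mathbf E|A_T|^2\le2$. The total variation of $A$ is at most $\sum_s a_s$. So for any disjoint deterministic intervals $[s_i,t_i]$,
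$$\mathbf E\sum_i|u_{t_i}-u_{s_i}|^2\le8.\tag{5}$$

Let $q_{t,j}$ maximize $\langle u_tx_{t,j},\cdot\rangle$ over $Q(q_t)$. This completion is causal. The matrix $y_t\otimes x_t-\tilde\mu_t$ is $\mathcal F_t$-measurable and has norm at most $2$. By (1) and Cauchy–Schwarz,
$$\mathbf E\sum_t\langle U_t,\ y_t\otimes x_t-\tilde\mu_t\rangle\le\mathbf E\sum_tb_t(u_t)+2\sqrt{2T}.$$

We bound the right side with (4). Applying (5) to each of the $B$ offsets within the intervals of $\mathcal I_0$ shows that the first term of (4) has mean at most $2\kappa\sqrt{8BT}$.

Our choice of $p$ gives $\delta^{1-d/p}\le2(\delta+1/T)$ for all $\delta\ge0$. By (5) and Cauchy–Schwarz, level $k$ therefore contributes at most
$$c\Big(\sum_{I\in\mathcal I_k}\mathbf EN_I^2\Big)^{1/2}\le c\sqrt{pT/\beta}$$
in expectation. There are $O(\ln T)$ levels. Altogether, some causal completion satisfies
$$\mathbf ED\le c\big(\gamma T+\sqrt{T/\beta}\,(\ln T)^{3/2}\big),$$
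which is the claim. ∎

## 4 Applications and Limits

For the classical regret, a guide without memory is enough. The bound $T^{2/3}$ in the next theorem is known [CLS06]. The second statement strengthens the lower bound of [PS00].

**Theorem 2** *Consider the classical regret. If for every $q$ some action is optimal against all of $Q(q)$, then the player can guarantee $\mathbf E\,\mathrm{Reg}_T^+\le cT^\alpha$.*

*Otherwise there is $\lambda>0$ with the following property. For each fixed $k\ge1$, one adversarial strategy forces $\mathrm{Reg}_T\ge\lambda^{k+1}T$ with probability at least $1-2^{-k}-o(1)$ as $T\to\infty$, uniformly over players.*

**Proof:** In the first case, let the guide return such an action for $Q(q_t)$, with $m=1$. Every completion has nonpositive classical regret, so $\mathrm{Reg}_T\le\sqrt d\,D^*$. Theorem 1(i) and the minimax theorem give the bound.

In the second case, take a set $Q(q)$ with no common optimal action. The concave function $\ell^*(q')=\min_g\ell(q',g)$ is not affine on it. Indeed, if it were, an action optimal at a relative interior point would be optimal throughout.

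Choose $q^+,q^-\in Q(q)$ for which midpoint concavity is strict, and put $r^\pm(g)=\ell(q^\pm,g)-\ell^*(q^\pm)$. Then
$$\eta=\min_g\big(r^+(g)+r^-(g)\big)\in(0,2].$$
Let $\lambda=\eta/16$.

The adversary plays phases of lengths $n_i=\lfloor\lambda^{k+1-i}T\rfloor$ for $i=1,\dots,k$. In each phase it picks a fresh uniform sign $s$ and draws outcomes independently from $q^s$. The phase *succeeds* if the sum of $r^s(g_t)$ over it is at least $\eta n_i/2$. After the first success, the adversary keeps $q^s$ until round $T$.

Given the past, the player's actions in a phase are independent of $s$. Every action sequence succeeds for at least one sign. So some phase succeeds with probability at least $1-2^{-k}$.

Suppose that phase $i$ succeeds, and let $j$ be optimal against $q^s$. Replace each outcome by the distribution from which it was drawn. Rounds after the phase then contribute nonnegative regret against $j$, so the total regret against $j$ is at least
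$$\eta n_i/2-\sum_{i'<i}n_{i'}\ge6\lambda^{k+1}T-1 .$$
By Azuma's inequality for each of the $K$ comparators, undoing the replacement costs more than $\lambda^{k+1}T$ only with probability $o(1)$. ∎

The exponent $\alpha$ cannot be lowered for any feedback function. The proof uses a two-point argument of the kind used in [CLS06].

**Lemma 3** *For every $F$ there is a criterion $\Phi\ge0$ with $TV_T(\Phi)=\Theta(T^\alpha)$.*

**Proof:** Choose non-constant sign functions $s$ on $[R]$ and $s'$ on $[K]$, and let
$$\Phi(z)=\frac1{\sqrt d}\Big|\sum_{y,g}s(y)s'(g)z_{yg}(1)\Big| .$$
Either side can turn $\sum_ts(y_t)s'(g_t)$ into a simple random walk. So $TV_T=\Theta(\sqrt T)$, which settles the uniform case.

Otherwise there are actions $a\ne b$ and a symbol $f$ such that $w=F(f\mid\cdot,b)\notin W_a$. Choose $\nu\perp W_a$ with $\langle w,\nu\rangle=1$. Define
$$P=\sum_{y}\sum_{g\ne a}z_{yg}(\tfrac12),\qquad X=\sum_{y,g}w_yz_{yg}(\tfrac12),\qquad Y=\sum_y\big(z_{yb}(1)-z_{yb}(\tfrac12)\big),$$
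and $\Phi=(P+|Y-X|)/(4\sqrt d)$. Thus the player pays for leaving $a$ in the first half, and must report $X$ through its use of $b$ in the second half.

For the upper bound, play $b$ with probability $T^{-1/3}$ in the first half, and $a$ otherwise. The number of occurrences of $(b,f)$, multiplied by $T^{-2/3}$, estimates $X$ with expected error $O(T^{-1/3})$. Reporting this estimate, clipped to $[0,1/2]$, gives $V_T=O(T^{-1/3})$.

For the lower bound, put $\delta=\theta T^{-1/3}$ with a small constant $\theta>0$. Draw outcomes independently from $q^\pm=\mathbf 1/R\pm\delta\nu$ in the first $\lfloor T/2\rfloor$ rounds, and uniformly afterwards. If $\mathbf E_+P\ge T^{-1/3}$ we are done, so assume the contrary.

Action $a$ has the same feedback law under both signs. For any other action, the two laws have relative entropy at most $c\delta^2$. By the chain rule, the laws of the player's view have relative entropy at most $c\delta^2T^{2/3}=c\theta^2$. For small $\theta$, their total variation distance is at most $1/2$.

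The numbers $X_\pm=\langle w,q^\pm\rangle/2$ differ by $\delta$, and $Y$ depends only on the player's actions. Hence
$$\mathbf E_+|Y-X_+|+\mathbf E_-|Y-X_-|\ge\delta/2 .$$
Since $\mathbf E_\pm|X-X_\pm|=O(T^{-1/2})$, we get $V_T=\Omega(T^{-1/3})$. ∎

The guide of Theorem 2 works because good rounds add up to a good play. For a general criterion this fails, and a guide may need both memory and secret randomization. The next section obtains one from the game itself.

## 5 The General Algorithm

Let $\sigma$ be a behavior strategy for at least $n=mT$ rounds. Write $V_n(\Phi,\sigma)$ for the largest value of $\mathbf E\Phi$ that an adversary can obtain against $\sigma$ in the $n$-round game.

> **The guide of $\sigma$**
>
> Start with an empty fictitious history. On receiving $q_t$, do the following for $j=1,\dots,m$:
> 1. Output the distribution $x_{t,j}$ that $\sigma$ prescribes after the fictitious history.
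> 2. Draw $g'$ from $x_{t,j}$, and then $f'$ from $\sum_yq_t(y)F(\cdot\mid y,g')$.
> 3. Append $(g',f')$ to the fictitious history.

The General Algorithm is the Basic Algorithm with this guide, where $\sigma$ is optimal for $mT$ rounds and $m$ is large.

For a completion, let $\tilde z$ be the trajectory of the $n$ distributions $q_{t,j}\otimes x_{t,j}$. Comparing it with the real trajectory at the times $t/T$ gives
$$\|z-\tilde z\|\le(D+2)/T.\tag{6}$$

The next two lemmas hold against any adversary, and for any player that computes forecasts from its past and consults this guide.

**Lemma 4** *Every causal completion satisfies $\mathbf E\Phi(\tilde z)\le V_n(\Phi,\sigma)+2/\sqrt n$.*

**Proof:** We build an adversary for the $n$-round game against $\sigma$. It runs a private copy of the $T$-round game, using the actions and feedback of the long game as the guide's draws.

At step $(t,j)$ it knows the copy through round $t-1$. It also knows $x_{t,j}$, because it sees everything that $\sigma$ has seen. By causality it can compute $q_{t,j}$, and it draws its outcome $y'$ from this distribution. After $m$ steps it samples round $t$ of the copy privately.

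Since $q_{t,j}\in Q(q_t)$, the pair $(g',f')$ has, given the whole past, exactly the law prescribed for the guide. So the copy has the correct law.

The terms $y'\otimes g'-q_{t,j}\otimes x_{t,j}$ are martingale differences with second moment at most one. By Doob's inequality, the trajectory of the long game is within expected distance $2/\sqrt n$ of $\tilde z$. ∎

The completion that attains $D^*$ uses hindsight, so no adversary can play it. However, it can be approximated from a list of causal completions whose length does not depend on $m$.

**Lemma 5** *There is a number $\Lambda(T)$, depending only on $T$, $R$ and $K$, such that every criterion $\Phi\ge0$ satisfies*
$$\mathbf E\Phi(z)\le\frac{\mathbf ED^*+5}{T}+\Lambda(T)\Big(V_n(\Phi,\sigma)+\frac2{\sqrt n}\Big).$$

**Proof:** Partition $\Delta_K$ into finitely many cells of diameter at most $1/T$, and fix a finite $1/T$-net of $\Delta_R$. A *rule* $\theta$ assigns a net point to each pair of a round and a cell. Let $\Lambda(T)$ be the number of rules.

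Each rule defines a causal completion: $q^\theta_{t,j}$ is the projection onto $Q(q_t)$ of the point assigned to $t$ and the cell of $x_{t,j}$.

Fix a play and a completion attaining $D^*$. For each round and each occupied cell, average the points $q_{t,j}$ over those $j$ for which $x_{t,j}$ lies in the cell. This average lies in $Q(q_t)$. Let $\theta$ assign a net point within $1/T$ of it. The projection of that point is also within $1/T$ of the average.

Passing to $q^\theta$ changes each $\tilde\mu_t$ by at most $3/T$. Of this, $2/T$ comes from replacing each $x_{t,j}$ by a fixed point of its cell, and $1/T$ comes from the net. So $q^\theta$ has deviation at most $D^*+3$. By (6) and $\Phi\ge0$,
$$\Phi(z)\le\frac{D^*+5}{T}+\sum_\theta\Phi(\tilde z^\theta).$$
Take expectations and apply Lemma 4 to each rule. ∎

We also need to pass from short games to long ones.

**Lemma 6** *Every criterion satisfies $\limsup_{m\to\infty}V_{mT}\le V_T+c/\sqrt T$.*

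**Proof:** Let $\sigma$ be optimal for $T$ rounds. Split the long game into $T$ blocks of length $m$. The player keeps a short history. In block $t$ it draws its actions independently from the distribution $x_t$ that $\sigma$ prescribes after this history. It then selects a uniformly random round of the block and appends that round's action and feedback to the short history.

Fix an adversary. Let $\nu_t$ be the empirical distribution of the triples $(y,g,f)$ in block $t$, and let $\bar y_t$ be its outcome marginal. Put
$$\nu_t^*(y,g,f)=\bar y_t(y)\,x_t(g)\,F(f\mid y,g).$$
The difference $\nu_t-\nu_t^*$ is an average of $m$ bounded martingale differences. Given any history before the block, its expected $\ell_1$ norm is at most $c/\sqrt m$.

Given the block, the selected triple has law $\nu_t$. Modify the experiment by drawing it from $\nu_t^*$ instead. Coupling block by block, this changes the law by at most $cT/\sqrt m$ in total variation. As $\Phi$ has oscillation at most $2$, it changes $\mathbf E\Phi$ by at most $cT/\sqrt m$.

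In the modified experiment, the selected triples form a play of $\sigma$ against a legal $T$-round adversary. This adversary computes $x_t$, simulates block $t$ privately, and draws its outcome from $\bar y_t$. The expected criterion of that play is at most $V_T$.

The trajectory of that play is within expected distance $2/\sqrt T$ of the trajectory of $(\bar y_t\otimes x_t)_{t\le T}$. The latter is within expected distance $c/\sqrt m+2/T$ of the trajectory of the long game. Let $m\to\infty$. ∎

**Theorem 3** *For every feedback function $F$ there is a constant $c$ such that the following hold for every criterion $\Phi$.*

*(a) Exactly one of two cases occurs.*

- *For every $T$, some strategy guarantees $\mathbf E\,\mathrm{Reg}_T^+\le cT^\alpha$ against all adversaries.*
- *There is $\varepsilon>0$ such that, for all large $T$, one adversarial strategy forces $\mathrm{Reg}_T\ge\varepsilon T$ with probability at least $\varepsilon$ against all players.*

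*(b) The limit $\rho=\lim_TV_T(\Phi)$ exists, and for all $T\ge2$ the minimax regret satisfies*
$$\rho T-c\sqrt T\ \le\ TV_T(\Phi)\ \le\ \rho T+cT^\alpha(\ln T)^{3(1-\alpha)}.$$

*For no $F$ can the power $T^\alpha$ be replaced by a smaller one in (a) or (b).*

**Proof:** We begin with (b). Put $e_T=cT^{\alpha-1}(\ln T)^{3(1-\alpha)}$, and run the General Algorithm against an optimal $T$-round adversary. Theorem 1(ii), inequality (6) and Lemma 4 give
$$V_T\le V_{mT}+e_T\qquad\text{for all }m.$$
Let $m$ tend to infinity through the multiples of another horizon $T'$. Lemma 6 yields
$$V_T\le V_{T'}+c/\sqrt{T'}+e_T\qquad\text{for all }T,T'\ge2.$$
Thus $\limsup V_T\le\liminf V_{T'}$, and the limit $\rho$ exists. Sending either horizon to infinity gives the two bounds.

For (a), note that $\Phi^+=\max\{\Phi,0\}$ is a criterion. Let $\rho^+\ge0$ be its limit from (b).

Suppose that $\rho^+=0$. Run the General Algorithm for $\Phi^+$ against an optimal adversary. Theorem 1(i) and Lemma 5 give
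$$V_T(\Phi^+)\le cT^{\alpha-1}+\Lambda(T)\Big(V_{mT}(\Phi^+)+\frac2{\sqrt{mT}}\Big).$$
For fixed $T$ the last term vanishes as $m\to\infty$. This is the first case.

Suppose that $\rho^+>0$. For large $T$, an optimal adversary for $\Phi^+$ ensures $\mathbf E\Phi^+\ge\rho^+/2$ against every player. With $H=\sup\Phi^+<\infty$, this implies
$$\Pr[\Phi\ge\rho^+/4]\ge\rho^+/(4H).$$
This is the second case. The two cases exclude each other, and the final assertion follows from Lemma 3. ∎

The same rate is available without knowledge of the horizon. Let $\bar\mu_T=\frac1T\sum_{t\le T}y_t\otimes g_t$. Following [PQ13], call a closed set $C$ *approachable* if for every $\varepsilon>0$ there are a strategy and an $n_0$ such that $\mathbf E\,\mathrm{dist}(\bar\mu_n,C)\le\varepsilon$ for all $n\ge n_0$ and all adversaries. Targets for vector payoffs reduce to this form by taking preimages.

**Corollary 1** *For every approachable closed set $C$, a single strategy guarantees $\mathbf E\,\mathrm{dist}(\bar\mu_T,C)\le cT^{\alpha-1}$ for all $T$ and all adversaries.*

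**Proof:** Let $\Phi(z)=\mathrm{dist}(z(1),C)$ and fix $T_0$. Choose $\sigma$ and $m$ so that the last term of Lemma 5 is at most $1/T$ for all $T\le T_0$. Run the guide of $\sigma$ without interruption through epochs of lengths $2,4,8,\dots$.

At the start of an epoch of length $h$, the guide in its current state is again a guide. By Theorem 1(i), against each mixed adversary some instance of the Basic Algorithm keeps the epoch's $\mathbf ED^*$ below $ch^\alpha$. The adversary has finitely many pure strategies for the epoch. So by the minimax theorem, a finite mixture of such instances keeps it below $2ch^\alpha$ against all adversaries. The player uses this mixture.

Completions of successive epochs can be concatenated, so $\mathbf ED^*\le cT^\alpha$ over the first $T$ rounds. Lemma 5 now gives the bound for all $T\le T_0$.

Finally, let $T_0\to\infty$ and take a pointwise convergent subsequence of the corresponding behavior strategies. For a fixed horizon and adversary the expected distance is continuous in the strategy, so the limit satisfies every bound. ∎

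## 6 Conclusion and Open Problems

The gap found in [PS00] holds for every Lipschitz objective, and its exact worst-case exponent can be read off the feedback function. For a particular objective the regret may be smaller, as the classification of the classical regret shows.

Three questions remain.

- We do not know whether the logarithm in Theorem 3(b) is needed. Part (a) has none.
- Our strategies come from solving finite games of great size, and we make no claim of efficiency. It would be useful to find non-convex criteria that admit efficient guides.
- Lemmas 4 and 6 use an adversary that sees the past play, as in [PS00]. Our proof does not decide whether the same gap holds for all criteria when the adversary must fix its sequence in advance.
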